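# Weak Models of Distributed Computing with Arbitrary Receivers: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the port-numbering model, a node sees exactly what each neighbour has sent. Hella et al. proved that the mere *set* of incoming messages solves the same problems, provided that outgoing ports are numbered. We determine all deterministic ways of receiving messages that have this property.

A *receiver* is an arbitrary function of the letters that arrive at a node. It is applied letter by letter to messages of unrestricted length. We consider deterministic synchronous algorithms in finite anonymous networks with $n$ nodes and degrees at most $\Delta$, where nodes keep communicating after announcing their outputs. The benchmark is VV, the port-numbering model in which incoming and outgoing port numbers need not match. Two identities, *masking* and *cancellation*, divide all receivers into three types.

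- Receivers that do not mask, such as set or maximum, simulate VV with at most $\min\{2\Delta-2,\ 4\log_2 n\}$ additional rounds.
- Receivers that mask but do not cancel, such as majority or median, simulate VV with $O(\Delta\log n)$ additional rounds. Each of them needs $\Omega(\log n)$ for some fixed $\Delta$, and one of them needs the factor $\Delta$ as well.
- Receivers that cancel, such as parity, cannot simulate VV in any amount of time.

In particular, a receiver can solve every problem in VV as soon as it lets each node find out whether it has a neighbour of larger degree. Broadcast algorithms behave differently: two symmetric receivers then solve the same problems only if they satisfy the same identities.

## 1 Introduction

We attach a class of graph problems to every function by which a node might combine its incoming messages. We then determine exactly when this class equals VV, both with and without a constant bound on the running time.

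### 1.1 Port Numberings and Receivers

Write $[d]=\{1,\dots,d\}$. Let $\mathcal F(\Delta)$ be the family of finite simple undirected graphs with degrees at most $\Delta$. The number of nodes is always $n$.

A *port numbering* gives each node $v$ two bijections between its neighbours and $[\deg(v)]$: the *outgoing* ports and the *incoming* ports. The two are unrelated. We write $\pi(u,v)$ for the outgoing port of $u$ that leads to $v$.

A *receiver* is a sequence $\varphi=(\varphi_1,\varphi_2,\dots)$ of functions
$$\varphi_d\colon M^d\to O .$$
Here $M$ and $O$ are arbitrary nonempty sets, and the elements of $M$ are called *letters*. If the letters $z_1,\dots,z_d$ arrive at the incoming ports of a node of degree $d$, the node observes only $\varphi_d(z_1,\dots,z_d)$. A receiver is *symmetric* if no $\varphi_d$ depends on the order of its arguments.

### 1.2 Algorithms

An *algorithm over $\varphi$* for $\mathcal F(\Delta)$ is a deterministic state machine, run by every node. The initial state depends only on the degree. The algorithm fixes a word length $k_t$ for each round $t=1,2,\dots$, and in round $t$ each node

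1. sends to each outgoing port a word in $M^{k_t}$, determined by its state and the port,
2. observes, for each of the $k_t$ positions, the value of $\varphi$ on the incoming letters in that position, and
3. changes its state accordingly.

Isolated nodes observe nothing. In a *broadcast* algorithm, a node sends the same word to all ports. By induction on $t$, only finitely many states and words can occur in round $t$ over all graphs in $\mathcal F(\Delta)$.

A state may *announce* an output. All later states of that node must announce the same output.

### 1.3 Problem Classes

A *graph problem* assigns to each graph a set of admissible labellings of its nodes. It is *solvable over $\varphi$ in time $T$* if for every $\Delta$ there is an algorithm with the following property. On every $G\in\mathcal F(\Delta)$, under every port numbering, all nodes announce outputs within $T(\Delta,n)$ rounds, and these outputs form an admissible labelling.

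Let $\mathsf V[\varphi]$ be the class of problems solvable over $\varphi$, and let $\mathsf B[\varphi]$ be the class of those solvable by broadcast algorithms. In the classes $\mathsf V[\varphi](1)$ and $\mathsf B[\varphi](1)$, the time may depend only on $\Delta$.

Six of the seven models of Hella et al. [11] come from three receivers with $M=\mathbb N$:

| Value of $\varphi_d(z)$ | $\mathsf V[\varphi]$ | $\mathsf B[\varphi]$ |
|---|---|---|
| the vector $z$ | VV | VB |
| the multiset of its entries | MV | MB |
| the set of its entries | SV | SB |

We call algorithms over the first receiver *vector algorithms*. They can imitate any algorithm round by round, so $\mathsf V[\varphi]\subseteq\mathsf{VV}$ and $\mathsf V[\varphi](1)\subseteq\mathsf{VV}(1)$. The seventh model, $\mathsf{VV_c}$, additionally assumes that incoming and outgoing port numbers match.

One problem has a special role. In LARGER, a node must output 1 if it has a neighbour of larger degree, and 0 otherwise. This takes one round in SB, the weakest model of [11].

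*Remark 1.* In [11], a node falls silent when it produces its output. A general receiver has no silent letter, so our nodes keep communicating. This does not affect the constant-time classes. The unbounded-time classes are read under our convention throughout, and they contain their counterparts in [11]. If the nodes are told an upper bound on $n$, they can all stop together. Without such a bound, we do not claim that our simulation stops. Our lower bounds hold under either convention.

*Remark 2.* Allowing only one letter per round changes none of the classes, since $t$ rounds can be spread over $k_1+\dots+k_t$ rounds. Our numerical upper bounds on time do rely on long words.

### 1.4 Masking and Cancellation

Let $P\subseteq[d]$ be nonempty. Consider pairs $z,z'\in M^d$ that agree outside $P$ and are each constant on $P$.

- The set $P$ *cancels* if $\varphi_d(z)=\varphi_d(z')$ for all such pairs.
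- The set $P$ is *masked* if $\varphi_d(z)=\varphi_d(z')$ for all such pairs that are also constant outside $P$.

Informally, the neighbours in $P$ speak in unison. Under cancellation they are never heard. Under masking they are not heard while the other neighbours also speak in unison.

We say that $\varphi_d$ *cancels* or *masks* if it has such a set, and that $\varphi$ does if some $\varphi_d$ does. Cancellation implies masking.

| Type | Examples |
|---|---|
| does not mask | vector, multiset, set, OR, maximum, real sum, mean, radio with collision detection |
| masks, does not cancel | majority bit, lower median |
| cancels | parity, sum modulo $q$, radio without collision detection |

For majority and median, a single position is masked when $d\ge3$. For the sum modulo $q$, any $q$ positions cancel. For radio without collision detection, $P=[2]$ cancels in $\varphi_2$.

To see that majority and median do not cancel, let $M$ and $O$ be linearly ordered, and let $\varphi_d$ be any monotone function that depends on all its arguments. Given $P$, choose $z\le z'$ that differ in a single position of $P$ and satisfy $\varphi_d(z)<\varphi_d(z')$. Lower the entries of $z$ in $P$ to their minimum, and raise those of $z'$ to their maximum. The inequality remains strict, so $P$ does not cancel.

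## 2 Contributions

Our main result covers every receiver, symmetric or not.

**Theorem 1.** *Let $\varphi$ be a receiver.*

*(a) Suppose that $\varphi$ does not mask. Every problem that vector algorithms solve in time $T$ is solvable over $\varphi$ in time $T+\min\{2\Delta-2,\ 4\lfloor\log_2n\rfloor\}$. Hence*
$$\mathsf V[\varphi]=\mathsf{VV},\qquad \mathsf V[\varphi](1)=\mathsf{VV}(1).$$

*(b) Suppose that $\varphi_d$ masks, but $\varphi$ does not cancel. Every problem that vector algorithms solve in time $T$ is solvable over $\varphi$ in time $T+2\lceil\Delta\ln n\rceil$. However,* LARGER *requires $\log_dn-O(1)$ rounds on $\mathcal F(2d)$. Hence*
$$\mathsf V[\varphi]=\mathsf{VV},\qquad \mathsf V[\varphi](1)\subsetneq\mathsf{VV}(1).$$

*(c) Suppose that $\varphi_d$ cancels. No algorithm over $\varphi$ solves* LARGER *on $\mathcal F(2d)$. Hence*
$$\mathsf{SB}(1)\not\subseteq\mathsf V[\varphi].$$

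On graphs of bounded degree, the price of a weak receiver is therefore constant, logarithmic, or infinite. A single one-round problem tells which.

**Corollary 2.** *For every receiver $\varphi$, we have $\mathsf V[\varphi]=\mathsf{VV}$ if and only if* LARGER $\in\mathsf V[\varphi]$. *We have $\mathsf V[\varphi](1)=\mathsf{VV}(1)$ if and only if* LARGER *is solvable over $\varphi$ in $o(\log n)$ rounds for each fixed $\Delta$.*

The equalities $\mathsf{SV}=\mathsf{MV}=\mathsf{VV}$ of [11] belong to case (a). We go beyond earlier work in the following respects.

1. **Messages may be lost.** In case (b), some neighbours of a node can remain entirely inaudible for many rounds. The argument of [11] is local and also works in infinite graphs, where the simulation of case (b) is impossible (Remark 3). Our proof uses the finiteness of the network.

2. **The receiver need not be known.** For a fixed finite alphabet, one simulation works even if an adversary secretly picks a different non-cancelling function for each node and each round (Theorem 4). For example, each node may be a threshold gate with unknown positive weights and an unknown threshold, as long as every input can influence it.

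3. **The bound for sets improves at large degrees.** The known overhead for SV is $2\Delta-2$, which is optimal as a function of $\Delta$ [11, 13]. We show that $4\log_2n$ rounds suffice whatever the degrees are.

4. **The general bound is tight.** One non-cancelling receiver requires $(\Delta/2-1)\ln n-O(\Delta\log\Delta)$ rounds for LARGER, for every even $\Delta\ge6$ (Theorem 14).

5. **Links may be one-way.** Cancellation is also the only obstacle to simulation in strongly connected directed networks (Theorem 10).

6. **Outgoing ports are essential.** The broadcast classes of symmetric receivers are ordered exactly by the identities that the receivers satisfy (Theorem 15).

## 3 Motivation and Related Work

### 3.1 The Hierarchy of Weak Models

The port-numbering model goes back to Angluin [1]. Boldi et al. [3] and Yamashita and Kameda [19] compared variants that lack incoming or outgoing port numbers. Hella et al. [11] added set reception and proved
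$$\mathsf{SB}\subsetneq\mathsf{MB}=\mathsf{VB}\subsetneq\mathsf{SV}=\mathsf{MV}=\mathsf{VV}\subsetneq\mathsf{VV_c},$$
together with the same relations in constant time. One of their motivating questions was which other collapses occur among weak models. Theorem 1 answers it for collapses onto VV caused by weakening the receiver.

Lempiäinen [13] showed that two neighbours can remain indistinguishable in SV for $2\Delta-2$ rounds. He also gave a problem that takes one round in MV and $\Omega(\Delta)$ rounds in SV. His graphs have at least exponentially many nodes in $\Delta$, and Theorem 1(a) shows that this is unavoidable. Rybicki, Verbitsky and Zhukovskii [14] obtain a different kind of collapse by passing to random graphs.

### 3.2 Other Receivers

Particular receivers appear in many settings, usually together with broadcast. Beeping networks use OR [5]. Stone-age networks [8] and the automata classified in [9, 6] count up to a threshold.

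In graph neural networks, the receiver is the aggregation function, typically applied coordinate by coordinate as it is here. Xu et al. [17] compared sum, mean and maximum without port numbers. Sato, Yamada and Kashima [15] brought the models of [11] to that field. We know of no earlier classification of arbitrary receivers in the presence of outgoing ports.

### 3.3 Techniques

Our refinement procedure is that of [11], adapted to lost messages. Inequality (2) below restates their key lemma. The classes of indistinguishable nodes in a connected port-numbered graph are known to have equal sizes [18, 4], and Lemma 6 can be seen as a quantitative form of this fact that tolerates losses.

The halving step in Lemma 8 is in the spirit of Hopcroft's smaller-half argument [12]. Lemma 9 uses the idea of Awerbuch's $\alpha$-synchroniser [2]. Which variables of a function remain essential after some are identified is a classical topic in universal algebra [16], although we need no results from it.

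## 4 Connections with Modal Logic

Fix $\Delta$, and let $\varphi$ be symmetric with $M=O=\{0,1\}$. The logic $\mathrm{ML}[\varphi]$ has a proposition symbol for each degree, the Boolean connectives, and one modality $\langle\varphi\rangle(\eta_1,\dots,\eta_\Delta)$.

This formula holds at a node $v$ with neighbours $u_1,\dots,u_d$ if $\varphi_d(b_1,\dots,b_d)=1$, where $b_j$ is the truth value of $\eta_{\pi(u_j,v)}$ at $u_j$. It fails at isolated nodes. For $\varphi=\mathrm{OR}$, we obtain a notational variant of the multimodal logic that captures $\mathsf{SV}(1)$ in [11]. The correspondence established there extends directly.

**Proposition 3.** *A property of nodes in port-numbered graphs from $\mathcal F(\Delta)$ is definable in $\mathrm{ML}[\varphi]$ with modal depth at most $t$ if and only if it is determined by the state of some algorithm over $\varphi$ after $t$ rounds.*

*Proof.* Given a formula, use one letter in round $r$ for each subformula $\langle\varphi\rangle(\eta_1,\dots,\eta_\Delta)$ of depth $r$. The letter sent to port $i$ is the truth value of $\eta_i$.

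Conversely, suppose that each of the finitely many states at time $r$ is definable with depth at most $r$. This holds for $r=0$. Fix a position in the words of round $r+1$. The nodes that send 1 to port $i$ in this position are defined by a disjunction $\eta_i$ of state formulas. The observed value is the truth value of $\langle\varphi\rangle(\eta_1,\dots,\eta_\Delta)$. Each state at time $r+1$ is defined by a Boolean combination of these formulas and the earlier state formulas. ∎

## 5 Relations between the Classes

### 5.1 Equality $\mathsf V[\varphi]=\mathsf{VV}$

We prove the upper bounds of Theorem 1 in a stronger form.

**Theorem 4.** *Let $M$ be a finite alphabet, and let $\mathcal A$ be a vector algorithm that solves a problem on $\mathcal F(\Delta)$ in time $T$. There is an algorithm $\mathcal B$, depending only on $M$, $\Delta$ and $\mathcal A$, with the following property.*

*Suppose that in each round, each node $v$ observes all positions of its incoming words through one function on $M^{\deg(v)}$. The function may vary with the node and the round, and is not revealed to the node.*

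*(a) If none of these functions cancels, $\mathcal B$ solves the problem in time $T+2\lceil\Delta\ln n\rceil$.*

*(b) If none of them masks, $\mathcal B$ solves it in time $T+\min\{2\Delta-2,\ 4\lfloor\log_2n\rfloor\}$.*

The first step is to turn the receiver into a lossy form of set reception. Suppose that messages $x_1,\dots,x_d$ are sent to a node, and that it *hears* a subset $H\subseteq\{x_1,\dots,x_d\}$. We consider two guarantees.

- **(R)** If the messages are pairwise distinct, all of them are heard. Otherwise, some message that was sent to the node at least twice is heard.
- **(S)** All messages are heard.

Clearly (S) implies (R).

**Lemma 5.** *Let $N$ be a finite set of messages. There is a way to encode them as words over $M$, and to compute a set $H$ from the observed values, such that (R) holds for every function that does not cancel and (S) holds for every function that does not mask.*

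*Proof.* The words have one position for each map $f\colon N\to M$. The word for $y\in N$ has the letter $f(y)$ in position $f$. A node with function $\varphi_d$ therefore learns the whole table
$$g(f)=\varphi_d\bigl(f(x_1),\dots,f(x_d)\bigr).$$
Let $H$ consist of those $y\in N$ for which $g(f)\ne g(f')$ for some $f,f'$ that differ only at $y$. The node can compute $H$ without knowing $\varphi_d$, and $H\subseteq\{x_1,\dots,x_d\}$. By changing one value at a time, we see that $g(f)=g(f')$ whenever $f$ and $f'$ agree on $H$.

Suppose that (S) fails, so that some message $y$ is sent but not heard. Let $P=\{j:x_j=y\}$. Comparing maps that take one common value everywhere except at $y$ shows that $P$ is masked.

Suppose that (R) fails. Then $P=\{j:x_j\notin H\}$ is nonempty, and every element of $H$ was sent exactly once. Let $z,z'\in M^d$ agree outside $P$ and have the constant values $b,b'$ on $P$. Put $f(x_j)=f'(x_j)=z_j$ for $j\notin P$. On $N\setminus H$, let $f$ equal $b$ and let $f'$ equal $b'$. These maps are well defined and agree on $H$, so
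$$\varphi_d(z)=g(f)=g(f')=\varphi_d(z').$$
Thus $P$ cancels. ∎

All communication in $\mathcal B$ consists of the following refinement procedure. Each node $v$ starts with the *colour* $c_0(v)=\deg(v)$. In round $t\ge1$, it

1. sends the message $(c_{t-1}(v),i)$ to each outgoing port $i$,
2. hears a set $H_t(v)$ of messages, and
3. takes the colour $c_t(v)=(c_{t-1}(v),H_t(v))$.

The messages of round $t$ come from a finite set that depends only on $t$ and $\Delta$, so Lemma 5 implements the procedure. From now on we assume (R).

Call $v$ *clear* in round $t$ if its neighbours send it pairwise distinct messages in that round. By (R), this happens exactly when $|H_t(v)|=\deg(v)$, so $c_t(v)$ tells whether $v$ is clear. Each message determines the earlier messages sent to the same port. Hence a clear node stays clear.

Let $s_t(v)$ be the number of nodes in the graph that have colour $c_t(v)$ at time $t$. It does not increase with $t$. The nodes do not know these numbers; they serve only in the analysis.

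**Lemma 6.** *Let $t\ge1$.*

*(a) If $v$ hears the message of its neighbour $u$ in round $t$, then $s_t(v)\le s_{t-1}(u)$.*

*(b) If $v$ is not clear in round $t$, it has a neighbour $u$ with $s_t(v)\le(1-1/\Delta)\,s_{t-1}(u)$.*

*Proof.* A node has at most one outgoing port with a given number. Hence the message $(c_{t-1}(u),i)$ is sent at most $s_{t-1}(u)$ times in the entire graph.

Let $A$ be the set of nodes of colour $c_t(v)$. They all hear the same set $H=H_t(v)$. Each message in $H$ is thus sent at least $|A|$ times, which gives (a).

For (b), let $k=|H|$. No node of $A$ is clear, and $1\le k\le\Delta-1$. By (R), each node of $A$ is sent every message of $H$, and is sent one of them at least twice. In total, the messages of $H$ are sent at least $(k+1)|A|$ times. One of them is therefore sent at least $(k+1)|A|/k$ times. Let $u$ be a neighbour that sends this message to $v$. Then
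$$s_t(v)=|A|\le\frac{k}{k+1}\,s_{t-1}(u)\le\Bigl(1-\frac1\Delta\Bigr)s_{t-1}(u).\qquad∎$$

**Lemma 7.** *Under (R), all nodes are clear in round $2\lceil\Delta\ln n\rceil+1$.*

*Proof.* We may assume $n\ge2$. Let $S_t$ be the largest value of $s_t(v)$ among the nodes that are not clear in round $t$, or 0 if there are none. This sequence does not increase. We claim that
$$S_t\le(1-1/\Delta)\,S_{t-2}\qquad\text{for }t\ge3.\tag{1}$$

Let $v$ be a node that is not clear in round $t$, and take $u$ from Lemma 6(b). It suffices to show that $s_{t-1}(u)\le S_{t-2}$.

If $u$ is not clear in round $t-1$, then $s_{t-1}(u)\le S_{t-1}\le S_{t-2}$.

If $u$ is clear in round $t-1$, it hears $v$ in that round. Lemma 6(a) gives $s_{t-1}(u)\le s_{t-2}(v)$. This is at most $S_{t-2}$, because $v$ is not clear in round $t-2$.

This proves (1). For $j=\lceil\Delta\ln n\rceil$ we obtain $S_{2j+1}\le n(1-1/\Delta)^j<1$. ∎

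**Lemma 8.** *Under (S), all nodes are clear in round $\min\{2\Delta-2,\ 4\lfloor\log_2n\rfloor\}+1$.*

*Proof.* For adjacent $v$ and $u$, let $a_t(v,u)$ be the number of neighbours of $v$ that have colour $c_t(u)$. Let $h_t(v,u)\le a_t(v,u)$ be the number of distinct messages that these neighbours send to $v$ in round $t+1$.

We first show that $a_{t+1}(v,u)\le h_t(u,v)$. In round $t+1$, node $v$ sends pairwise distinct messages to the neighbours that end the round with colour $c_{t+1}(u)$. Each of these neighbours hears its message, and hears the same set as $u$. So $u$ hears all these messages, and they come from neighbours of $u$ that have colour $c_t(v)$.

Now suppose that $u$ and another neighbour send the same message to $v$ in round $r$, and hence in all earlier rounds. For $0\le t<r$ we have $h_t(v,u)<a_t(v,u)$, and so
$$a_{t+2}(v,u)\le h_{t+1}(u,v)\le a_{t+1}(u,v)\le h_t(v,u)<a_t(v,u).\tag{2}$$
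If $r=2\Delta-1$, applying (2) for $t=0,2,\dots,2\Delta-2$ gives $a_{2\Delta}(v,u)\le0$. This is impossible, since $u$ itself is counted.

Inequality (2) also provides a neighbour $w$ of $v$ with $c_t(w)=c_t(u)$ and $c_{t+2}(w)\ne c_{t+2}(u)$. Thus $s_{t+2}(u)+s_{t+2}(w)\le s_t(u)$, and Lemma 6(a) yields
$$s_{t+4}(u)\le s_{t+3}(v)\le\min\{s_{t+2}(u),s_{t+2}(w)\}\le s_t(u)/2.$$
If $r=4j+1$ with $j=\lfloor\log_2n\rfloor$, applying this for $t=0,4,\dots,4j$ gives $s_{4j+4}(u)\le n/2^{j+1}<1$. This is again impossible. ∎

The nodes cannot tell when everyone has become clear. They therefore start simulating $\mathcal A$ individually and wait for their neighbours when necessary.

**Lemma 9.** *The nodes can use their colours to simulate $\mathcal A$ on a port numbering $p'$ that has the same outgoing ports as the given one. If all nodes are clear in round $\tau$, every node has simulated $j$ rounds of $\mathcal A$ by the end of round $\tau-1+j$.*

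*Proof.* Fix a linear order on the messages of each round. In the first round in which $v$ is clear, it sorts the messages that it hears. Give the sender of the $i$th message the incoming port $i$ at $v$. This defines $p'$. Later messages determine earlier ones, so from then on $v$ can assign each message to its port in $p'$.

Each node $v$ keeps a list of its states in $\mathcal A$ at times $0,\dots,\ell(v)$, initially with $\ell(v)=0$. In every round in which $v$ is clear, it checks whether the lists of all its neighbours had reached time $\ell(v)$ by the end of the previous round. If so, it computes the messages that they send to it in round $\ell(v)+1$ of $\mathcal A$, and appends its own next state.

By induction on $t$, the list of a node after round $t$ is a function of its colour at time $t$. A clear node can therefore read the lists and the outgoing ports of its neighbours from the messages that it hears. By the same induction, the lists agree with the execution of $\mathcal A$ on $p'$.

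The time bound is trivial for $j=0$. If all lists have reached time $j$ after round $\tau-1+j$, then every node with $\ell(v)=j$ extends its list in the next round. ∎

Algorithm $\mathcal B$ announces an output when the simulated node does. The outputs are admissible because $\mathcal A$ is correct for every port numbering, including $p'$. Lemmas 5, 7, 8 and 9 now prove Theorem 4. ∎

The upper bounds of Theorem 1 follow, also for infinite alphabets. For each $d\le\Delta$ and each nonempty $P\subseteq[d]$, choose a pair of vectors showing that $P$ does not cancel, or, in case (a), that $P$ is not masked. Then apply Theorem 4 to the finitely many letters in these vectors.

The same algorithm works with one-way links.

**Theorem 10.** *Consider finite strongly connected directed graphs with in-degrees and out-degrees at most $\Delta$, where each node knows both of its degrees. If $\varphi$ does not cancel, every problem on these graphs that vector algorithms solve in time $T$ is solvable over $\varphi$ in time $T+n-1$.*

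*Proof.* Let $c_0(v)$ record both degrees. Lemmas 5, 6 and 9 hold with in-neighbours in place of neighbours.

The partition into colour classes can be properly refined at most $n-1$ times. Hence $s_t=s_{t-1}$ for some $1\le t\le n$. Let $X$ be the set of nodes at which $s_t$ is largest. By Lemma 6(b), every node of $X$ is clear in round $t$. By Lemma 6(a), all its in-neighbours then belong to $X$. Strong connectivity implies that $X$ contains all nodes. Now apply Lemma 9. ∎

The counterexamples in Theorem 12 below are connected, so the assumption on $\varphi$ is also necessary.

### 5.2 Separating the Classes

We treat cancellation and masking together. Fix $d$ and a set $P=\{p_0,\dots,p_{m-1}\}\subseteq[d]$. In the *cancelling case*, $P$ cancels and we put $q_j=j$ for $j\in[d]\setminus P$. In the *masking case*, $P$ is masked and we put $q_j=1$ for these $j$. Let $D$ be the least multiple of $m$ greater than $d$, so that $D\le2d$.

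We call two kinds of nodes *tame*.

- A node of degree $d$ is tame if two conditions hold. Each incoming port $j\notin P$ is fed by outgoing port $q_j$ of a node of degree $d$. The incoming ports in $P$ are fed by nodes of one common degree, through one common outgoing port number.
- A node of degree $D$ is tame if each incoming port $j$ is fed by outgoing port $p_{j\bmod m}$ of a node of degree $d$.

Call $v$ *$t$-tame* if all nodes at distance less than $t$ from $v$ are tame.

**Lemma 11.** *In any algorithm over $\varphi$, two $t$-tame nodes of equal degree have the same state after $t$ rounds, even if they lie in different graphs.*

*Proof.* The case $t=0$ is immediate. Let $v$ and $v'$ be $(t+1)$-tame nodes of equal degree. They and all their neighbours are $t$-tame. By induction, the states of these nodes at time $t$ depend only on their degrees.

Fix a position in the words of round $t+1$, and let $z,z'$ be the vectors of letters that arrive at $v,v'$. If the degree is $D$, then $z=z'$. If it is $d$, the vectors agree outside $P$ and are each constant on $P$. In the masking case they are also constant outside $P$. In all cases, $v$ and $v'$ observe the same value. ∎

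Both constructions use the following *block* $K$. It is a complete bipartite graph with *small* nodes $v_1,\dots,v_D$ and *large* nodes $w_1,\dots,w_m$.

- Node $w_\ell$ reaches $v_k$ through outgoing port $k$. These edges occupy the incoming ports $P$ of $v_k$, in any order.
- Node $v_k$ reaches $w_\ell$ through outgoing port $p_{(k+\ell)\bmod m}$. This edge occupies the incoming port $j\in[D]$ of $w_\ell$ with $j\equiv k+\ell\pmod D$.

At the small nodes, the ports outside $P$ are still free. Since $m$ divides $D$, the large nodes become tame as soon as the small nodes have degree $d$.

**Theorem 12.** *If $\varphi_d$ cancels, no algorithm over $\varphi$ solves* LARGER *on the connected graphs in $\mathcal F(2d)$.*

*Proof.* Take a copy of $K$ for each bit vector indexed by $[d]\setminus P$. Whenever two vectors differ exactly in coordinate $j$, join the corresponding small nodes of the two copies. Give these edges the incoming and outgoing port $j$ at both ends. Call the resulting graph $G_1$.

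Construct $G_0$ in the same way from the complete bipartite graph $K_{m,m}$, all of whose nodes are regarded as small. Number each side $0,\dots,m-1$. Every node reaches node $k$ of the opposite side through outgoing port $p_k$, and these edges occupy the incoming ports $P$.

Both graphs are connected, and all their nodes are tame. By Lemma 11, all small nodes of the two graphs have the same state at all times. Those of $G_0$ must output 0, and those of $G_1$ must output 1. ∎

**Theorem 13.** *If $d\ge2$ and $\varphi_d$ masks, solving* LARGER *over $\varphi$ on $\mathcal F(2d)$ requires $\log_dn-O(1)$ rounds.*

*Proof.* To *expand* a node $v$, we bring its degree to $d$ by attaching a new child at each free incoming port $j$. The outgoing port of the child towards $v$ is chosen as follows.

- If $j\notin P$, it is 1.
- If $j\in P$ and $v$ has a parent, it equals the outgoing port through which the parent reaches $v$.
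- If $j\in P$ and $v$ has no parent, it is 1.

The free outgoing ports of $v$ are distributed arbitrarily among its children. Each child receives from $v$ at incoming port $p_0$.

Start $G_0$ from a single node, and start $G_1$ from the block $K$. The single node and all nodes of $K$ have depth 0. Expand all nodes of depths $0,1,\dots,t$, except for the large nodes of $K$. The nodes of depth $t+1$ remain leaves, and we renumber their ports to 1.

Every node of depth less than $t$ is tame. By Lemma 11, the root of $G_0$ and a small node of $K$ in $G_1$ have the same state after $t$ rounds. They must give different outputs, so $t$ rounds do not suffice.

Together the two graphs have at most $8d^{t+2}$ nodes. Their disjoint union, padded with isolated nodes, gives the bound for every $n$. ∎

When $d\le2$, every masked set cancels, so $d\ge3$ in Theorem 1(b). Theorems 12 and 13 therefore complete the proof of Theorem 1, and Corollary 2 follows. Taking disjoint unions shows that both lower bounds hold even if the nodes know $n$.

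*Remark 3.* If the expansion is continued forever, all nodes are tame. A masking receiver thus cannot solve LARGER on infinite graphs of bounded degree, even if each node may take its own finite amount of time.

Next we show that the slow decay in (1) can really occur.

**Theorem 14.** *There is a non-cancelling receiver over which, for every $k\ge2$, solving* LARGER *on $\mathcal F(2k+2)$ requires $k\ln n-O(k\log k)$ rounds.*

*Proof.* Let $M=\mathbb N$. For $d=2k+1$ with $k\ge2$, put
$$\varphi_d(z)=\begin{cases}z&\text{if }z_1,\dots,z_{k+1}\text{ are pairwise distinct},\\ \{z_1,\dots,z_{k+1}\}&\text{otherwise.}\end{cases}$$
For all other $d$, let $\varphi_d$ be the identity.

A set $P$ that meets $[k+1]$ does not cancel, because a fresh letter placed on $P$ shows in the value. A set disjoint from $[k+1]$ does not cancel either, because the first $k+1$ letters can be chosen distinct.

We build layers $L_0,\dots,L_h$ of sizes $n_0,\dots,n_h$. Let $n_0=k$, and let $n_{j+1}$ be the least multiple of $k$ that is at least $(1+1/k)n_j$. Each node of a layer will have

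- $k+1$ *upward* edges, with incoming ports $1,\dots,k+1$ and outgoing ports $k+1,\dots,2k+1$, and
- $k$ *downward* edges, with outgoing ports $1,\dots,k$ and the remaining incoming ports.

To connect $L_j$ to $L_{j+1}$, form an auxiliary bipartite multigraph between $L_j$ and $[k]$. Join every node of $L_j$ to every $i\in[k]$. Then double one edge at each node of $L_j$, so that each $i$ gets $n_j/k$ extra edges. The maximum degree is $(1+1/k)n_j\le n_{j+1}$.

By Kőnig's theorem, a bipartite multigraph of maximum degree at most $r$ has a proper edge colouring with $r$ colours [7, 10]. Use the nodes of $L_{j+1}$ as colours. An edge of colour $u$ between $v$ and $i$ becomes an upward edge from $v$ to $u$ with $\pi(u,v)=i$. Since the colouring is proper, no parallel edges arise and no outgoing port is used twice.

Complete all missing upward and downward edges with new leaves. Finally, choose a leaf adjacent to one node $v^*\in L_0$, and attach $2k+1$ further leaves to it. Now $v^*$ must output 1, and the other nodes of $L_0$ must output 0.

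We claim that after $t\le h$ rounds, all nodes of $L_0\cup\dots\cup L_{h-t}$ have the same state. This is true for $t=0$, since they have the same degree. In round $t\ge1$, the upper neighbours of these nodes all start in one state. They reach each of these nodes through the outgoing ports $1,\dots,k$, with one port repeated. In every position, each node therefore observes just the set of letters sent to ports $1,\dots,k$ from that state. This proves the claim, so $h$ rounds do not suffice.

We have $n_{j+1}+k^2\le(1+1/k)(n_j+k^2)$, and hence $n_j\le(k^2+k)(1+1/k)^j$. The graph thus has $O(k^4e^{h/k})$ nodes. Given $n$, choose $h$ as large as possible and pad with isolated nodes. ∎

### 5.3 Broadcast Classes

An *identity* of $\varphi$ is a pair $x,x'\in N^d$, for some finite set $N$ of variables, such that
$$\varphi_d(f\circ x)=\varphi_d(f\circ x')\qquad\text{for all }f\colon N\to M.$$
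Masking and cancellation are identities. By Theorem 1, they are the only ones that decide whether we reach $\mathsf{VV}(1)$ or VV. Under broadcast, every identity matters.

**Theorem 15.** *For symmetric receivers $\varphi$ and $\psi$, the following are equivalent:*

*(a) every identity of $\psi$ is an identity of $\varphi$;*

*(b) $\mathsf B[\varphi]\subseteq\mathsf B[\psi]$;*

*(c) $\mathsf B[\varphi](1)\subseteq\mathsf B[\psi](1)$.*

*Proof.* Assume (a), and consider one round of a broadcast algorithm over $\varphi$. Let $N$ be the finite set of words that can be sent in this round. For each $d\le\Delta$ and each pair in $N^d$ that is not an identity of $\psi$, choose a map $f$ witnessing this. Instead of $y\in N$, broadcast the letters $f(y)$ for all chosen $f$.

Any two tuples consistent with what a node observes form an identity of $\psi$, and hence of $\varphi$. The node can therefore compute what it would have observed over $\varphi$. This gives (b) and (c).

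Now assume that $x,x'\in N^d$ is an identity of $\psi$, while $\varphi_d(f\circ x)\ne\varphi_d(f\circ x')$. Rename the variables so that they are integers greater than $d$, and extend $f$ arbitrarily to all positive integers.

Define a problem as follows. A node outputs 1 exactly when it has degree $d$ and the degrees $e_1,\dots,e_d$ of its neighbours satisfy
$$\varphi_d\bigl(f(e_1),\dots,f(e_d)\bigr)=\varphi_d(f\circ x).$$
This is well defined because $\varphi$ is symmetric, and it takes one broadcast round over $\varphi$.

Construct a graph $G_x$ from $\prod_{y\in N}y$ initial nodes. For each $j\in[d]$, partition the initial nodes into groups of size $x_j$, and add for each group a new node adjacent to its members. The initial nodes then have degree $d$, and their neighbours have degrees $x_1,\dots,x_d$. Construct $G_{x'}$ in the same way.

Run any broadcast algorithm over $\psi$ on these graphs. By induction on time, the state of a node depends only on its degree. Indeed, the added nodes receive only from nodes of degree $d$, and the initial nodes observe equal values by the identity. But the initial nodes of the two graphs must give different outputs. The problem is therefore not in $\mathsf B[\psi]$, and both (b) and (c) fail. ∎

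### 5.4 Conclusions

For every receiver, under the conventions of Section 1, we have shown that
$$\mathsf V[\varphi]=\mathsf{VV}\iff\varphi\text{ does not cancel},$$
$$\mathsf V[\varphi](1)=\mathsf{VV}(1)\iff\varphi\text{ does not mask}.$$

The linear order of [11] does not extend to cancelling receivers. For parity, $\mathsf V[\varphi]$ misses LARGER, which lies in SB. It contains the problem of counting odd-degree neighbours modulo 2, which lies outside SB by the bisimulation argument in [11, Section 5.3].

The results also have a logical reading. Consider graded multimodal logic with one modality for each outgoing port number. A formula of depth $T$ can be evaluated by a multiset algorithm in $T+1$ rounds [11, Section 4.3]. Our simulation alters only incoming ports, so it preserves the output of that algorithm. For a symmetric Boolean receiver $\varphi$, Proposition 3 then gives the following.

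1. If $\varphi$ does not mask, the formula has an equivalent in $\mathrm{ML}[\varphi]$ on $\mathcal F(\Delta)$, of depth at most $T+2\Delta-1$.
2. If $\varphi$ masks but does not cancel, it has an equivalent of depth at most $T+1+2\lceil\Delta\ln n\rceil$ on the graphs of $\mathcal F(\Delta)$ with at most $n$ nodes. For large enough $\Delta$, the formula for LARGER needs depth $\Omega(\log n)$.
3. If $\varphi$ cancels, then for large enough $\Delta$ the formula for LARGER has no equivalent at all.

**Open questions related to equalities.** Our words are very long. How many rounds are needed over the majority receiver if each round carries a single bit? We also leave open which asymmetric receivers attain $\mathsf{VV_c}$ when incoming and outgoing port numbers match.

**Open questions related to separations.** We have not determined the containments among the classes $\mathsf V[\varphi]$ of cancelling receivers. Nor have we classified noisy receivers, in which an adversary chooses each observed value from a permitted set.

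## References

[1] D. Angluin. Local and global properties in networks of processors. STOC 1980.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM* 32(4), 1985.

[3] P. Boldi, S. Shammah, S. Vigna, B. Codenotti, P. Gemmell, and J. Simon. Symmetry breaking in anonymous networks: characterizations. ISTCS 1996.

[4] P. Boldi and S. Vigna. Fibrations of graphs. *Discrete Mathematics* 243, 2002.

[5] A. Cornejo and F. Kuhn. Deploying wireless networks with beeps. DISC 2010.

[6] P. Czerner, R. Guttenberg, M. Helfrich, and J. Esparza. Decision power of weak asynchronous models of distributed computing. PODC 2021. arXiv:2102.11630.

[7] R. Diestel. *Graph Theory*, 4th edition. Springer, 2010.

[8] Y. Emek and R. Wattenhofer. Stone age distributed computing. PODC 2013.

[9] J. Esparza and F. Reiter. A classification of weak asynchronous models of distributed computing. CONCUR 2020.

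[10] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 1916.

[11] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, and J. Virtema. Weak models of distributed computing, with connections to modal logic. *Distributed Computing* 28(1), 2015. arXiv:1205.2051.

[12] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, Academic Press, 1971.

[13] T. Lempiäinen. Ability to count is worth $\Theta(\Delta)$ rounds. arXiv:1505.02322, 2015.

[14] J. Rybicki, O. Verbitsky, and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.

[15] R. Sato, M. Yamada, and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS 2019.

[16] R. Willard. Essential arities of term operations in finite algebras. *Discrete Mathematics* 149, 1996.

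[17] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[18] M. Yamashita and T. Kameda. Computing on anonymous networks: Part I, characterizing the solvable cases. *IEEE Transactions on Parallel and Distributed Systems* 7(1), 1996.

[19] M. Yamashita and T. Kameda. Leader election problem on networks in which processor identity numbers are not distinct. *IEEE Transactions on Parallel and Distributed Systems* 10(9), 1999.
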